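# The Paired Assignment Problem with Weights and Team-Size Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

In the paired assignment problem a task is completed only if it receives at least two agents. We study two generalizations, both on arbitrary graphs with $m$ edges. The first has edge costs, convex degree costs, and arbitrary nonnegative penalties on the degrees of one parity at each vertex. For integer data bounded by $W$, we solve it in $O(\log(mW))$ rounds of independent weighted matching computations. Hence it is in RNC when $W$ is polynomially bounded. The second is the unweighted general factor problem, in which no degree list skips two consecutive values. We solve it with $O((t+1)\log^2 m)$ unweighted $f$-factor computations in $O(\log^2 m)$ rounds, where $t$ is the number of lists that are not parity intervals. The best earlier reduction known to us uses quadratically many computations and linearly many rounds in the number of vertices.

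**Keywords:** Matching Problems, Lower Quotas, General Factors, Jump Systems, Parallel Algorithms

## 1. Introduction

### 1.1. Problem Definition

In the paired assignment problem [1], a bipartite graph joins each agent to the tasks that the agent can perform. Every agent takes at most one task, and we maximize the number of tasks that receive at least two agents.

We work with any loopless graph $G=(V,E)$ that has $n$ vertices, $m\ge2$ edges and no isolated vertex. For $F\subseteq E$, let $d_F(v)$ be the degree of $v$ in $F$. The **weighted problem** (WP) is

$$\min\ \sum_{e\in F}c_e+\sum_{v\in V}\big(h_v(d_F(v))+p_v(d_F(v))\big)\tag{1}$$

$$\text{s.t. } l_v\le d_F(v)\le u_v\quad\text{for each } v\in V.\tag{2}$$

Here $0\le l_v\le u_v\le d_E(v)$, and $h_v$ is convex. The penalty $p_v$ takes values in $[0,\infty]$ and *vanishes on all even degrees or on all odd degrees*. The parity may depend on $v$. All finite costs and penalties are integers of absolute value at most $W\ge1$.

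In the second problem each vertex has a nonempty list $B_v\subseteq\{0,\dots,d_E(v)\}$ whose successive elements differ by at most 2. We call it a *gap-one list*. The **deficiency problem** (DP) is

$$\min_{F\subseteq E}\ \sum_{v\in V}\operatorname{dist}(d_F(v),B_v).\tag{3}$$

A solution of value 0 is a *general factor*. If all lists are singletons, it is an *$f$-factor*. A list of the form $\{a,a+2,\dots,b\}$ is a *parity interval*.

### 1.2. Applications

Suppose task $j$ is either closed or staffed by between 2 and $u_j$ agents, and earns $\rho_j\ge0$ if staffed. Suppose also that every agent-task pair has a cost. This is (WP) with range $[0,1]$ at the agents, $h_j(k)=-\rho_j\min\{k,2\}/2$ and $p_j(1)=\infty$. Doubling makes the data integral. The problem of [1] has $\rho_j=1$ and $c=0$.

Projects may also have irregular size rules, such as $\{0,2,3,5,6\}$, and we may want to place as many agents as possible. Section 5 solves this through (DP). The problem of [1] is the case where every task has the list $\{0,2\}$.

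### 1.3. Literature Review

Melkonian [1] solves the paired assignment problem by repairing a half-integral LP solution along one path at a time, and asks about weights and other quotas. With upper quotas at most 2, even the weighted problem reduces to matching, while quota 3 is NP-hard [2].

General factors were introduced by Lovász [3] and first computed in polynomial time by Cornuéjols [4]. Sebő [5] [6] lowers the deficiency step by step, trying linearly many parity problems in each step, and extends the method to jump systems.

Szabó [7], using a theorem of Pap, solved the edge-weighted case when the values skipped by each list have one parity. These lists are covered by (WP). Dudycz and Paluch [8] and Kobayashi [9] handled weights for all gap-one lists. The best reduction known to us is due to Shao and Xu [10]. It makes $O(n^2)$ weighted $f$-factor calls in up to $n$ consecutive stages. We know of no earlier algorithm of polylogarithmic depth for (WP) or (DP).

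We use the following algorithms.

- A minimum-cost perfect matching with polynomially bounded integer costs can be found in RNC, that is, in randomized polylogarithmic time with polynomially many processors [11]. By Tutte's reduction [12], so can an $f$-factor.
- In a simple graph of size $O(m)$, one can find an $f$-factor or decide that none exists in time $O(m^{3/2})$ [13]. A recent preprint [14] does this in time $m^{1+o(1)}$ with success probability at least $2/3$.

### 1.4. Our Results

- (WP) reduces to $O(\log(mW))$ rounds of $O(m^2)$ independent minimum-cost perfect matching problems. So it is in RNC for polynomially bounded $W$ (Theorem 2). The gain over [10] here is in the number of rounds, not in the number of calls.
- (DP) reduces to $O((t+1)\log^2m)$ unweighted $f$-factor problems in $O(\log^2m)$ rounds, where $t\le n$ counts the lists that are not parity intervals. So the general factor problem with gap-one lists is in RNC. Using [14], it takes randomized time $(t+1)m^{1+o(1)}$ (Theorem 4).
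- The second reduction works for every finite jump system with an oracle for intervals and parity intervals. Its number of queries is optimal up to a logarithmic factor among deterministic algorithms (Theorem 3).

The original problem of [1] has $t=0$, and there our time bound only matches that of matching. We do not obtain a parallel algorithm for edge weights combined with lists that skip values of both parities.

Several ideas are borrowed. The proof of Lemma 1 adapts the gap-filling induction of [10, Lemma 2] to finite penalties. Testing one list change at a time comes from [4] [5]. Combining many repairs after separate tests appears in [15] for packing problems. The exchange arguments of Section 5 follow the style of [16], and Lemma 6 is a form of the polymatroid greedy algorithm. The main new steps are the replacement theorem (Theorem 1) and the halving argument in Theorem 3.

### 1.5. Outline of Paper

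Section 2 describes optimal solutions of (WP). Section 3 shows when penalties can be replaced by constants, and Section 4 gives the algorithm for (WP). Section 5, which is independent of Sections 2-4, treats (DP). Section 6 lists open questions.

## 2. Description of Optimal Solutions of the Weighted Problem

We first put (WP) in a normal form. Call the parity on which $p_v$ vanishes *free*. If $l_v=u_v$, the penalty at $v$ is a constant. In that case we report infeasibility if it is infinite, and otherwise drop it and declare the parity of $l_v$ free. Now every range contains a degree $o_v$ of free parity.

Attach to $v$ exactly $o_v$ pendant edges of cost $2(m+2n)W+1$. Each new leaf has range $[0,1]$, no costs or penalties, odd free parity, and $o=1$. An optimal solution uses a new edge exactly when the original instance has no solution of finite cost. In Sections 2-4, $V$ includes the leaves and $n=|V|=O(m)$. We also multiply all costs and penalties by $3n$.

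For $x\in\mathbb Z^V$, let $g(x)$ be the least value of (1), without penalties, over the sets $F$ that satisfy (2) and $d_F=o+x$. Let $D$ be the set of $x$ for which such an $F$ exists. Then $0\in D$, and every point of $D$ has even coordinate sum. Viewed as functions of $x_v$, all penalties vanish on the even integers.

Fix a multiple $M=m^{O(1)}W$ of $3n$ that exceeds $\max_Dg-\min_Dg$. A point that pays a penalty of $M$ or more is worse than $0$. We may therefore cap all penalties at $M$.

Write $[x,y]$ for the points of $D$ in the smallest box containing $x$ and $y$. The function $g$ has a well-known exchange property [17].

**(E)** For distinct $x,y\in D$ there are $x',y'\in[x,y]$ with $x'+y'=x+y$, $\|x'-x\|_1=2$ and $g(x')+g(y')\le g(x)+g(y)$.

To see this, let $F$ and $F'$ attain $g(x)$ and $g(y)$. At each vertex $v$, pair edges of $F\setminus F'$ with edges of $F'\setminus F$ until $|x_v-y_v|$ edge ends remain. Swap $F$ and $F'$ along an alternating trail that joins two remaining ends. The total edge cost is unchanged, and the total convex cost does not grow. Note that (E) is preserved when an affine function is added to $g$.

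From now on a *penalty* is any function $\mathbb Z\to\mathbb R_{\ge0}$ that vanishes on the even integers. A number $\tau\ge0$ also denotes the penalty equal to $\tau$ on all odd integers. For a system $p=(p_v)$ of penalties, put
$$g_p(x)=g(x)+\sum_vp_v(x_v),\qquad \mathrm{OPT}(p)=\min_Dg_p.$$

**Definition 1** *The* state *of a coordinate $x_v$ is "even" if $x_v$ is even, and is the number $x_v$ otherwise. The* odd set *of $x$ is $O(x)=\{v:x_v\text{ odd}\}$. Put*
$$d(x,y)=\sum_{v:\,x_v\ne y_v}\big([x_v\text{ odd}]+[y_v\text{ odd}]\big).$$

Each summand is the distance between two states in a star with center "even". So each summand obeys the triangle inequality. Also $d(x,y)\le\|x-y\|_1$.

**Lemma 1** *Let $g$ be any real function on $D$ with property (E), and let $p$ be any system of penalties. If $x$ and $y$ are the only minimizers of $g_p$ on $[x,y]$, then $d(x,y)\le2$.*

**Proof:** We use induction on $\|x-y\|_1$, and may assume $x\neq y$. Consider the values $p_v(k)$ with $k$ odd and strictly between $x_v$ and $y_v$. Lower them continuously to 0, one after another. This does not affect $g_p(x)$ or $g_p(y)$. Stop as soon as a third minimizer appears in $[x,y]$.

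*Case 1: No third minimizer appears.* Take $x',y'$ from (E). For each $v$, either $\{x'_v,y'_v\}=\{x_v,y_v\}$, or both values lie strictly between $x_v$ and $y_v$ and carry no penalty. Thus $x'$ is a minimizer, so $x'=y$. Hence $d(x,y)\le\|x-y\|_1=2$.

*Case 2: A third minimizer $z$ appears while $p_v(k)$ is being lowered.* All minimizers other than $x$ and $y$ have $v$-coordinate $k$, and $y\notin[x,z]$. The function $w\mapsto\eta\|w-z\|_1$ is affine on $[x,z]$. Add this affine function to $g$, and raise $p_v(k)$ by $\eta\|x-z\|_1$. For small $\eta>0$, the only minimizers on $[x,z]$ are now $x$ and $z$. By induction $d(x,z)\le2$, and in the same way $d(z,y)\le2$.

Coordinate $v$ contributes exactly 2 more to $d(x,z)+d(z,y)$ than to $d(x,y)$. The triangle inequality in the other coordinates gives $d(x,y)+2\le4$. □

Fix a vertex $v$ and penalties $p_w$ for $w\ne v$. We call these penalties the *environment* of $v$. For a state $\sigma$, let $\psi_v(\sigma)$ be the minimum of $g(x)+\sum_{w\ne v}p_w(x_w)$ over the points whose $v$-coordinate has state $\sigma$. An empty minimum is $\infty$. Note that $\psi_v(\text{even})\le g(0)$.

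Call $\sigma$ *relevant* if it is "even" or $\psi_v(\sigma)<\psi_v(\text{even})$.

**Lemma 2** *Let $\sigma\ne\sigma'$ be relevant states, and let $x$ attain $\psi_v(\sigma)$. Then $\psi_v(\sigma')$ is attained by a point $y$ with $d(x,y)\le2$.*

**Proof:** Among the points attaining $\psi_v(\sigma')$, take $y$ closest to $x$ in $\ell_1$. Add to $g$ the affine function that equals $\eta\|w-x\|_1$ on $[x,y]$. For small $\eta>0$, the points $x$ and $y$ are the unique cheapest points of their states in $[x,y]$. Whichever of them is odd at $v$ is still cheaper than all points of $[x,y]$ that are even at $v$.

So we can equalize the costs of $x$ and $y$ by a nonnegative penalty on the state of the cheaper one, which is odd. Put a large penalty on all odd states of $v$ other than $\sigma$ and $\sigma'$. Now $x$ and $y$ are the only minimizers on $[x,y]$, and Lemma 1 applies. □

## 3. Replacing Penalties by Constants

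**Definition 2** *In a given environment, the* gain *of a penalty $\varphi$ at $v$ is*
$$\gamma_v(\varphi)=\max\Big\{0,\ \psi_v(\text{even})-\min_{k\text{ odd}}\big(\psi_v(k)+\varphi(k)\big)\Big\}.$$

The constant penalty $M$ has gain 0 in every environment. If $v$ has the penalty $\varphi+\tau$ for a constant $\tau\ge0$, then the optimal value is

$$\psi_v(\text{even})-\max\{0,\gamma_v(\varphi)-\tau\}.\tag{4}$$

**Lemma 3** *Let the environment of $v$ depend affinely on $s\in[0,1]$, with each penalty value changing by at most $\delta$ in total. Let $\gamma^s$ denote the gain at $v$ at time $s$.*

*(a) The function $s\mapsto\gamma^s(\varphi)$ is $\delta$-Lipschitz.*

*(b) If $\gamma^0(\varphi')=\gamma^0(\varphi)$ and $\gamma^s(\varphi)>0$ for all $s$, then $\gamma^s(\varphi')=\gamma^s(\varphi)$ for all $s$.*

**Proof:** The cost of each point is affine in $s$, and its slope depends only on the states of the coordinates other than $v$. Hence the gains are continuous and piecewise linear. For all but finitely many $s$, the derivative of each minimum in Definition 2 is the slope of any point attaining it. Consider such an $s$.

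If $\gamma^s(\varphi)>0$, the minimizing $k$ is relevant. By Lemma 2, $\psi_v(\text{even})$ and $\psi_v(k)$ are attained by points at $d$-distance at most 2. Coordinate $v$ contributes 1 to this distance. So at most one other coordinate changes its state, and it changes between "even" and an odd value. The two slopes therefore differ by at most $\delta$. This proves (a).

If both gains are positive, their minimizing values $k$ and $k'$ are relevant. If $k=k'$, the derivatives agree. If $k\ne k'$, coordinate $v$ contributes 2 in Lemma 2. Then all other states agree, and again so do the derivatives. Thus the difference of the two gains is constant on every interval where both are positive. Continuity gives (b). □

We now charge an extra price $\varepsilon$ for every odd coordinate. The next theorem says that gains measured at price $\varepsilon$ determine the optimal value down to price $\varepsilon/2$, even if all penalties are replaced at once.

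**Theorem 1** *Let $\varepsilon>0$, and measure all gains in the environment $p+\varepsilon$. Let $p'$ be a system of penalties such that for each $v$,*

- *$\gamma_v(p'_v)=\gamma_v(p_v)>0$, or*
- *$\gamma_v(p_v)=0$ and $p'_v=M$.*

*Let $\varepsilon/2<\theta\le\varepsilon$. Then $\mathrm{OPT}(p'+\theta)=\mathrm{OPT}(p+\theta)$, and the minimizers of the two problems have the same family of odd sets.*

**Proof:** For a vector $q\ge0$, write $p+q$ for the system $(p_v+q_v)$.

*Step 1: One replacement preserves the optimal value.* Let $\tilde p$ differ from $p$ only at $u$, and let $\gamma_u(\tilde p_u)=\gamma_u(p_u)$. We claim that

$$\mathrm{OPT}(\tilde p+q)=\mathrm{OPT}(p+q)\quad\text{whenever }q_u\ge\max_{w\ne u}|q_w-\varepsilon|.\tag{5}$$

Move the environment of $u$ linearly from $p+\varepsilon$ to $p+q$. If at the end neither $p_u$ nor $\tilde p_u$ has gain above $q_u$, then (5) follows from (4). Otherwise one of the two gains is positive throughout, by Lemma 3(a). The final gains are then equal by Lemma 3(b), and (4) again gives (5).

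*Step 2: Replacing $p_u$ by $p'_u$ preserves the hypothesis at every $v\ne u$.* Move the penalty at $u$ linearly from $p_u$ to $\min\{p_u,p'_u\}$, and then linearly to $p'_u$. The gain of a pointwise minimum is the larger of the two gains, and gain is monotone in the penalty. So every penalty on this path has gain $\gamma_u(p_u)$ at $u$.

At any point of the path, apply (5) with $q_v=\tau\in[0,2\varepsilon]$ and $q_w=\varepsilon$ for $w\ne v$. It shows that the optimal value, as a function of $\tau$, is the same all along the path. By (4), this function is nonconstant exactly when $p_v$ has positive gain at $v$.

Hence the gain of $p_v$ is zero all along the path or positive all along it. In the second case, Lemma 3(b) on the two segments shows that it stays equal to the gain of $p'_v$.

*Step 3: Conclusion.* By Steps 1 and 2 we can replace the penalties one at a time. This gives $\mathrm{OPT}(p'+q)=\mathrm{OPT}(p+q)$ for all $q\in[\varepsilon/2,3\varepsilon/2]^V$.

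For $T\subseteq V$, let $q$ equal $\theta-\eta$ on $T$ and $\theta+\eta$ elsewhere, where $\eta=\theta-\varepsilon/2$. This vector lies in the cube above, and
$$g_{p+q}(x)=g_{p+\theta}(x)-\eta|T|+\eta\,|O(x)\,\triangle\,T|.$$
So $T$ is the odd set of a minimizer of $g_{p+\theta}$ if and only if $\mathrm{OPT}(p+q)=\mathrm{OPT}(p+\theta)-\eta|T|$. The same criterion holds for $p'$, with the same values on both sides. □

## 4. Algorithm for the Weighted Problem

A *pattern* prescribes the state of every coordinate. Penalties and the distance $d$ depend only on patterns.

**Algorithm 4.1**

Set $\varepsilon=M$, and let $x$ minimize $g$ over the points with all coordinates even. While $\varepsilon>2$, put $\theta=\lceil2\varepsilon/3\rceil$ and do the following.

1. Minimize $g$ on every pattern at $d$-distance at most 2 from $x$. Using only these patterns, compute all $\psi_v$ and $\gamma_v(p_v)$ in the environment $p+\varepsilon$.
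2. If $\gamma_v(p_v)=0$, put $\pi_v=M$. Otherwise let $k_v$ be an odd minimizer of $\psi_v(k)+p_v(k)$, and put
$$\pi_v=\psi_v(k_v)+p_v(k_v)-\min_{k\text{ odd}}\psi_v(k).$$
3. Find a minimizer of $g_{\pi+\theta}$, and let $T$ be its odd set.
4. Let $x$ minimize $g$ subject to $x_v=k_v$ for $v\in T$ and $x_v$ even for $v\notin T$. Set $\varepsilon=\theta$.

Return an edge set that attains $g(x)$.

### 4.1. Procedure for Solving the Subproblems

Every minimization in the algorithm has the following form. Each degree is confined to an interval $[a_v,b_v]$, and a degree of non-free parity pays a constant $\lambda_v\in[0,\infty]$. We reduce this to minimum-cost perfect matching by a variant of Tutte's construction.

- For each edge $e=vw$, create nodes $e_v,e_w$ joined at cost 0.
- For each vertex $v$, create slots $v_1,\dots,v_{b_v}$ and join them to all nodes $e_v$. These links cost $c_e$ at one chosen end of $e$, and 0 at the other.
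- For $a_v<i\le b_v$, join $v_i$ to a new node $v'_i$ at cost $h_v(i-1)-h_v(i)$.
- Let $K_v$ consist of the nodes $v'_i$, plus one extra node if $a_v$ has non-free parity. Make $K_v$ a clique of cost 0.
- For $v\ne w$, join all of $K_v$ to all of $K_w$ at cost $\lambda_v+\lambda_w$, if this is finite.

A perfect matching defines the set $F$ of edges whose two nodes are matched to slots. It satisfies $a_v\le d_F(v)\le b_v$.

For a fixed $F$, convexity makes it cheapest to fill the lowest slots. The edges $v_iv'_i$ then cost $h_v(d_F(v))-h_v(b_v)$ in total. An odd number of nodes of $K_v$ is left over exactly when $d_F(v)$ has non-free parity. There is an even number of such vertices, so the cheapest completion costs the sum of their $\lambda_v$. Thus the matching cost equals the desired objective up to an additive constant.

### 4.2. Optimality of the Algorithm Output

**Theorem 2** *Algorithm 4.1 solves (WP) in $O(\log(mW))$ rounds. Each round consists of $O(m^2)$ independent minimum-cost perfect matching problems, with $O(m)$ nodes and integer costs bounded by $m^{O(1)}W$. If $W$ is polynomially bounded in $m$, then (WP) is in RNC.*

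**Proof:** We show that $x$ always minimizes $g_{p+\varepsilon}$. This holds initially, since no minimizer pays the price $M$.

Consider an iteration and a vertex $v$. The point $x$ attains $\psi_v$ at its own state. This state is relevant, because $x$ is optimal and $\varepsilon>0$. By Lemma 2, step 1 computes $\psi_v$ exactly on all relevant states. On the other states, the computed and the true values are both at least $\psi_v(\text{even})$. Hence $\gamma_v(p_v)$, $k_v$ and $\pi_v$ are correct for the true function $\psi_v$.

By its definition, the constant system $\pi$ satisfies the hypothesis of Theorem 1. So does the system $p^*$ that equals $M$ on all odd integers, except that $p^*_v(k_v)=p_v(k_v)$ whenever $\gamma_v(p_v)>0$.

Applying Theorem 1 to both systems, we see that $T$ is the odd set of a minimizer of $g_{p^*+\theta}$. This minimizer pays no penalty $M$. So $k_v$ is defined for all $v\in T$, and the minimizer has the pattern used in step 4. The new point $x$ therefore satisfies
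$$g_{p+\theta}(x)=g_{p^*+\theta}(x)=\mathrm{OPT}(p^*+\theta)=\mathrm{OPT}(p+\theta).$$

At termination the total price of any point is at most $2n$, while all values of $g_p$ are multiples of $3n$. So $x$ minimizes $g_p$.

Since $\theta-2\le\frac23(\varepsilon-2)$, there are $O(\log M)$ iterations, each with three rounds. There are $O(m)$ vertex-state pairs, so step 1 has $O(m^2)$ patterns. The remaining work consists of building the graphs and taking sums and minima, which takes polylogarithmic parallel time. The RNC claim follows from [11], with each call repeated $O(\log m)$ times to control the total error probability. □

## 5. Algorithm for Arbitrary Gap-One Lists

In this section $V$ is again the original vertex set. A *step* from $x$ toward $z$ is a signed unit vector that reduces their $\ell_1$-distance. A nonempty set $S\subseteq\mathbb Z^V$ is a *jump system* if, for all $x,z\in S$ and every step $s$ from $x$ toward $z$, either $x+s\in S$ or $x+s+s'\in S$ for some step $s'$ from $x+s$ toward $z$. The degree vectors of the subgraphs of $G$ form a jump system [18].

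Let $S$ be any finite jump system. For a product $C=\prod C_v$ of lists, put
$$\Delta_C(x)=\sum_v\operatorname{dist}(x_v,C_v),\qquad\mu(C)=\min_{x\in S}\Delta_C(x).$$
The minimizers are called *$C$-optimal*. A *query* names a product $C$ of integer intervals and parity intervals, and returns a $C$-optimal point.

Let $B$ be a product of finite gap-one lists, with $l_v=\min B_v$ and $u_v=\max B_v$. Cut each list between any two consecutive integers that it contains. The pieces are parity intervals, which we call *blocks*. Let $t$ be the number of lists with more than one block.

### 5.1. Changing Many Blocks at Once

Fix one block $Q_v=\{a_v,a_v+2,\dots,b_v\}$ of each list.

**Definition 3** *A vertex $v$* can rise *if $b_v<u_v$ and some $Q$-optimal $x$ has $x_v>b_v$. It* can fall *if $a_v>l_v$ and some $Q$-optimal $x$ has $x_v<a_v$. In either case it is* flexible.

Every statement below about rising has a mirror image for falling. A unit step changes $\Delta_Q$ by exactly 1, so the jump axiom gives the following fact.

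**(J)** Let $x$ be $Q$-optimal, and let a step $s$ from $x$ toward $z\in S$ lower $\Delta_Q$. Then some step $s'$ from $x+s$ toward $z$ raises $\Delta_Q$, and $x+s+s'$ is $Q$-optimal.

Call $x_v$ *settled relative to $z$* if
$$x_v\in Q_v,\quad\text{or}\quad x_v=z_v,\quad\text{or}\quad b_v<x_v<z_v,\quad\text{or}\quad z_v<x_v<a_v.$$
In that case

$$\operatorname{dist}(x_v,Q_v)\le\operatorname{dist}(z_v,Q_v),\tag{6}$$

with equality only if $x_v=z_v$ or both lie in $Q_v$. At an unsettled coordinate, the step toward $z$ lowers $\Delta_Q$. So by (J), *a $Q$-optimal point closest to $z\in S$ has all its coordinates settled*.

**Lemma 4** *Let $b_v<u_v$, and obtain $Q^+$ from $Q$ by replacing $Q_v$ with the interval $[b_v+1,u_v]$. Then $v$ can rise if and only if $\mu(Q^+)<\mu(Q)$.*

**Proof:** If $x_v>b_v$, then $\Delta_{Q^+}(x)<\Delta_Q(x)$. This proves necessity.

Conversely, let $z\in S$ satisfy $\Delta_{Q^+}(z)<\mu(Q)$, and let $x$ be a $Q$-optimal point closest to $z$. We must have $z_v>b_v$, since otherwise $\Delta_Q(z)\le\Delta_{Q^+}(z)$. Summing (6) over the other coordinates shows that $x_v\notin Q_v$. As $x_v$ is settled, $x_v>b_v$. □

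Let $v_1,\dots,v_k$ be the flexible vertices. Obtain $C^i$ from $Q$ by replacing $Q_v$ with the interval $[l_v,u_v]$ for $v=v_1,\dots,v_i$. Put $C=C^k$ and
$$r_{v_i}=\mu(C^{i-1})-\mu(C^i)\ge0.$$

**Lemma 5** *Let $z\in S$, and let $x$ be a $Q$-optimal point closest to $z$. Then $\operatorname{dist}(x_v,C_v)\le\operatorname{dist}(z_v,B_v)$ for all $v$. In particular, $\mu(C)\le\mu(B)$.*

**Proof:** This is clear if $x_v\in Q_v$. If $a_v<x_v<b_v$ and $x_v\notin Q_v$, then $z_v=x_v\notin B_v$, and the left side is at most 1.

If $x_v>b_v$, then $z_v\ge x_v$. Moreover, $v$ is flexible or $b_v=u_v$. In both cases the left side equals $\max\{0,x_v-u_v\}$, which is at most $\operatorname{dist}(z_v,B_v)$. The case $x_v<a_v$ is symmetric. □

For a flexible $v$, call $\operatorname{dist}(x_v,Q_v)-\operatorname{dist}(x_v,[l_v,u_v])$ the *saving* of $x$ at $v$.

**Lemma 6** *Some $Q$-optimal point has saving $r_v$ at every flexible vertex $v$.*

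**Proof:** Take a $Q$-optimal $x^*$ whose vector of savings at $v_1,\dots,v_k$ is lexicographically largest. It suffices to show that $\Delta_{C^i}(x^*)=\mu(C^i)$ for every $i$.

Let $z$ be $C^i$-optimal. Among the $Q$-optimal points with the same first $i$ savings as $x^*$, take $x$ closest to $z$. Then $\Delta_{C^i}(x)=\Delta_{C^i}(x^*)$. Suppose that $\operatorname{dist}(x_v,C^i_v)>\operatorname{dist}(z_v,C^i_v)$ for some $v$, and consider the step toward $z$ at $v$.

- If $C^i_v=Q_v$, then $x_v$ is unsettled by (6).
- Otherwise $x_v$ lies outside $[l_v,u_v]$, and the step moves toward this interval.

In both cases the step lowers $\Delta_Q$ and keeps the first $i$ savings. The second step given by (J) raises $\Delta_Q$, so it lowers no saving. By the choice of $x^*$, it keeps the first $i$ savings too. This contradicts the choice of $x$. Hence $\Delta_{C^i}(x)\le\Delta_{C^i}(z)$. □

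**Lemma 7** *Suppose $v$ can rise. Let $x$ be $Q$-optimal with $x_v<b_v$ and $x_v\notin Q_v$. Then $\operatorname{dist}(x_v,Q_v)=1$. Moreover, some $Q$-optimal $x'$ has $x'_v=b_v+1$, and has $x'_w=x_w$ for every $w\ne v$ with $x_w\notin Q_w$.*

**Proof:** Let $y$ be any $Q$-optimal point with $y_v>b_v$. Among the $Q$-optimal points with $v$-coordinate $y_v$, take $x'$ closest to $x$.

A step from $y_v$ toward $x_v$ lowers $\Delta_Q$, so it cannot be the second step in (J). Hence every $x'_w$ with $w\ne v$ is settled relative to $x$. Summing (6) and using $\Delta_Q(x')=\Delta_Q(x)$ gives $\operatorname{dist}(y_v,Q_v)\ge\operatorname{dist}(x_v,Q_v)$.

A step from $x_v$ toward $y_v$ also lowers $\Delta_Q$. So the same argument with the roles exchanged gives the reverse inequality. Thus

$$y_v-b_v=\operatorname{dist}(x_v,Q_v)\quad\text{for every $Q$-optimal $y$ with }y_v>b_v.\tag{7}$$

If $y_v\ge b_v+2$, apply (J) to $y$ and the step toward $x$ at $v$. The second step cannot be at $v$. We get a $Q$-optimal point with $v$-coordinate $y_v-1$, contrary to (7). So $y_v=b_v+1$.

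Finally, (7) forces equality in each of the inequalities (6) that we summed. Hence $x'_w=x_w$ whenever $w\ne v$ and $x_w\notin Q_w$. □

**Algorithm 5.1**

Make one query on $B$, with each of the $t$ multi-block lists replaced by $[l_v,u_v]$. Let $x$ be the answer, and let $Q_v$ be a block nearest to $x_v$. Then repeat the following.

1. Query $Q$ and, in parallel, the products of Lemma 4 and their mirror images. This identifies the flexible vertices. If there are none, return $Q$ and a $Q$-optimal point.
2. Query $C^1,\dots,C^k$ in parallel, and compute the numbers $r_v$.
3. For every flexible $v$ with $r_v>0$, replace $Q_v$ by the block nearest to $b_v+r_v$ if $v$ can rise, and by the block nearest to $a_v-r_v$ otherwise.

### 5.2. Optimality of the Algorithm Output

**Theorem 3** *Let $S$ be a finite jump system and $B$ a product of finite gap-one lists.*

*(a) Algorithm 5.1 returns a $B$-optimal point after $O(\log(t+2))$ rounds of at most $2t+1$ queries each.*

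*(b) Let $Q$ be the returned product. For every $z\in S$ there is an $x\in S$, settled relative to $z$ in all coordinates, with $\operatorname{dist}(x_v,Q_v)\le\operatorname{dist}(z_v,B_v)$ for all $v$.*

*(c) For $t\ge2$, every deterministic algorithm needs $t$ queries in the worst case to decide whether $\mu(B)=0$.*

**Proof:** If no vertex is flexible, then $C=Q$. Lemma 5 then gives (b) and $\mu(Q)\le\mu(B)$. Since $Q\subseteq B$, the returned point is $B$-optimal.

The first query has value at most $\mu(B)$, and passing to the nearest blocks adds at most $t$. So initially $\mu(Q)-\mu(B)\le t$. We show that each iteration at least halves this excess.

Take $x$ from Lemma 6, and consider a vertex $v$ with $r_v>0$. Then $x_v\notin Q_v$. By symmetry we may assume that $v$ can rise.

- If $x_v>b_v$, then $\min\{x_v,u_v\}=b_v+r_v$.
- If $x_v<b_v$, then $r_v=1$ by Lemma 7. That lemma lets us move $x_v$ to $b_v+1$ without changing any other coordinate $w$ with $r_w>0$.

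We treat all such vertices in turn. So we may assume that each of them satisfies $\min\{x_v,u_v\}=b_v+r_v$, or its mirror image.

Let $Q'$ be the new product. If $b_v+r_v\in B_v$, passing from $Q_v$ to $Q'_v$ lowers the distance of $x_v$ by $r_v$. Otherwise it lowers the distance by $r_v-1$. In that case $r_v\ge2$, because $b_v+1\in B_v$. Therefore, by Lemma 5,
$$\mu(Q')\le\mu(Q)-\tfrac12\sum_vr_v=\tfrac12\big(\mu(Q)+\mu(C)\big)\le\tfrac12\big(\mu(Q)+\mu(B)\big).$$

If a flexible vertex exists, then $\mu(C)<\mu(Q)$ by Lemma 4. In that case $\mu(B)\le\mu(Q')<\mu(Q)$. So the algorithm stops once the excess is 0, and (a) follows.

For (c), let $|V|=t$ and $B_v=\{0,2,3\}$ for all $v$. The nonnegative integer vectors with sum 1 or 3 form a jump system, and so does any nonempty intersection of this set with a box. Let $S_0$ consist of those vectors with all entries at most 2, and let $S_i=S_0\cup\{3e_i\}$, where $e_i$ is a unit vector. These are jump systems. The set $S_0$ misses $B$, while every other $S_i$ meets it.

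Answer all queries according to $S_0$. An answer to a query $C$ is wrong for $S_i$ only if $3e_i$ is strictly closer to $C$ than all of $S_0$. Comparing with $e_i$ gives $\operatorname{dist}(3,C_i)<\operatorname{dist}(1,C_i)$. For an interval or a parity interval, this forces $\min C_i\ge2$.

If the answer were wrong for two indices $i\ne j$, then
$$\Delta_C(2e_i+e_j)=\Delta_C(0)-3\le\Delta_C(3e_i),$$
which is a contradiction. So each query excludes at most one $S_i$. □

**Theorem 4** *(DP) can be solved by $O((t+1)\log^2m)$ unweighted $f$-factor computations on simple graphs of size $O(m)$, arranged in $O(\log^2m)$ rounds. The same holds for assigning as many agents as possible when each task's team size must lie in a gap-one list. Both problems are in RNC. They can be solved deterministically in time $O((t+1)m^{3/2}\log^2m)$ and, using [14], with high probability in time $(t+1)m^{1+o(1)}$.*

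**Proof:** Let $S$ be the set of degree vectors of subgraphs of $G$. We answer a query $C$ by binary search on $\beta\le2m$, testing whether $\mu(C)\le\beta$.

Add a hub with list $[0,\beta]$. Join each vertex $v$ to the hub by $d_E(v)$ edges, and by $d_E(v)$ paths of length two whose middle vertices have list $\{1\}$. Shift $C_v$ up by $d_E(v)$. Each unit of degree at the hub corrects the degree of one vertex by $+1$ or $-1$. So the new lists can be met if and only if $\mu(C)\le\beta$.

Standard steps turn this into an $f$-factor problem of size $O(m)$.

- A vertex with an interval $[a,b]$ gets degree $b$ and $b-a$ edges to a common sink.
- The parity of the sink's degree is then forced, and the sink gets the list of all degrees of that parity.
- A vertex with a parity interval from $a$ to $b$ gets degree $b$ and $(b-a)/2$ loops.
- Every edge is subdivided by two vertices of prescribed degree 1, which makes the graph simple.

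Theorem 3(a) now gives the claim for (DP).

For the assignment problem, give every agent the list $\{1\}$ and compute $Q$. Let $z$ be the degree vector of any admissible assignment, and take $x$ from Theorem 3(b). Then $x_j\in Q_j$ for every task $j$. For every agent $a$ we have $x_a\in\{1,z_a\}$, since $x_a$ is settled. Thus $x$ comes from an admissible assignment that places every agent placed by $z$.

So nothing is lost by restricting the tasks to the lists $Q_j$. Join every agent to a hub with list $[0,\beta]$, and find the least feasible $\beta$ by one more binary search.

The complexity claims follow from the algorithms in Section 1.3, with each randomized call repeated $O(\log m)$ times. □

The last argument also shows that the lists $Q_j$ remain optimal for every choice of nonnegative agent weights.

## 6. Future Directions

- Is the weighted general factor problem in RNC for all gap-one lists and polynomially bounded weights? Theorem 2 needs one unpenalized parity at each vertex, so it does not cover the list $\{0,2,3,5\}$.
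- Can (DP) be solved in almost-linear time? Theorem 3(c) restricts only algorithms that see the instance through queries. Direct graph algorithms might do better.

## References

[1] Melkonian, V. (2014) The Paired Assignment Problem. *Open Journal of Discrete Mathematics*, **4**.

[2] Arulselvan, A., Cseh, Á., Groß, M., Manlove, D.F. and Matuschke, J. (2018) Matchings with Lower Quotas: Algorithms and Complexity. *Algorithmica*, **80**, 185-208.

[3] Lovász, L. (1972) The Factorization of Graphs II. *Acta Mathematica Academiae Scientiarum Hungaricae*, **23**, 223-246.

[4] Cornuéjols, G. (1988) General Factors of Graphs. *Journal of Combinatorial Theory, Series B*, **45**, 185-198.

[5] Sebő, A. (1993) General Antifactors of Graphs. *Journal of Combinatorial Theory, Series B*, **58**, 174-184.

[6] Sebő, A. (2026) Matchings: Source, Goal and Faithful Companion. *Journal of the London Mathematical Society*, **114**, e70703.

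[7] Szabó, J. (2009) Good Characterizations for Some Degree Constrained Subgraphs. *Journal of Combinatorial Theory, Series B*, **99**, 436-446.

[8] Dudycz, S. and Paluch, K. (2021) Optimal General Matchings. arXiv:1706.07418v3.

[9] Kobayashi, Y. (2025) Optimal General Factor Problem and Jump System Intersection. *Mathematical Programming*, **210**, 591-610.

[10] Shao, S. and Xu, C. Strongly Polynomial Combinatorial Reductions for Weighted General Factors and Valuated Jump System Intersection. arXiv:2612.45404.

[11] Mulmuley, K., Vazirani, U.V. and Vazirani, V.V. (1987) Matching Is as Easy as Matrix Inversion. *Combinatorica*, **7**, 105-113.

[12] Tutte, W.T. (1954) A Short Proof of the Factor Theorem for Finite Graphs. *Canadian Journal of Mathematics*, **6**, 347-352.

[13] Gabow, H.N. (1983) An Efficient Reduction Technique for Degree-Constrained Subgraph and Bidirected Network Flow Problems. *Proceedings of the 15th ACM Symposium on Theory of Computing*, 448-456.

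[14] OpenAI (2026) Almost-Linear-Time Maximum-Cardinality Matching in General Graphs. Preprint, github.com/openai/math.

[15] Cornuéjols, G., Hartvigsen, D. and Pulleyblank, W. (1982) Packing Subgraphs in a Graph. *Operations Research Letters*, **1**, 139-143.

[16] Lovász, L. (1997) The Membership Problem in Jump Systems. *Journal of Combinatorial Theory, Series B*, **70**, 45-66.

[17] Murota, K. (2006) M-Convex Functions on Jump Systems: A General Framework for Minsquare Graph Factor Problem. *SIAM Journal on Discrete Mathematics*, **20**, 213-226.

[18] Bouchet, A. and Cunningham, W.H. (1995) Delta-Matroids, Jump Systems, and Bisubmodular Polyhedra. *SIAM Journal on Discrete Mathematics*, **8**, 17-32.
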